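\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Which Matrices Are AXIL Matrices?\\ The Range of Exact Instance Attribution for Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once its trees are fixed, a squared-error gradient boosting machine (GBM) maps its $N$ training targets to fitted values through a matrix whose rows are the AXIL attributions of Geertsema and Lu. They show that its rows and columns sum to one. We determine how much more can be said. Call a matrix \emph{admissible} if it has these two properties and lies within operator distance one of the identity. Every AXIL matrix is admissible. Conversely, for any fixed learning rate in $(0,1)$, every admissible matrix is within Frobenius distance $\cO(N^{1/6}\log^{1/3}N)$ of the AXIL matrix of a greedily trained GBM with polynomially many depth-two trees. The admissible set has diameter $2\sqrt{N-1}$, so the relative error vanishes. The exponent $1/6$ is optimal: a random rotation gives an admissible matrix at distance $\Omega(N^{1/6}\log^{-2/3}N)$ from every AXIL matrix, whatever the number and depth of the trees. As an application, the largest possible trace of a GBM's weight matrix, a standard measure of degrees of freedom, is $(2-o(1))N$.
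\end{abstract}

\section{Introduction}

What can an exact explanation of a boosted model look like? For a GBM trained with squared-error loss, \citet{axil} write the fitted values as $\widehat y=Ky$ and read row $k_i$ of $K$ as the attribution of prediction $i$ to the training instances. Without row subsampling, their recursion solves to
\begin{equation}\label{eq:K}
K=I-R,\qquad R=(I-\lambda W_T)\cdots(I-\lambda W_1)\bigl(I-\tfrac1N\one\one^\top\bigr),
\end{equation}
where $\lambda$ is the learning rate and $W_t$ averages a vector over the leaves of tree $t$. Their structural result about $K$ is a conservation law: all row sums and column sums equal one.

One would expect a much stronger theorem to hold. The leaf averages $W_t$ come from a finite set. Each is non-negative and positive semidefinite, and each boosting step only shrinks some components of the residual. It is tempting to conjecture that $K$ must be nearly symmetric, or that an instance's weight on its own prediction is at most one on average.

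We show that the conservation law can be strengthened by one elementary inequality, $\|I-K\|\le1$, and asymptotically by nothing else. Call a matrix \emph{admissible} if it obeys the conservation law and this inequality, and let
\[
\delta_\lambda(N)=\sup_{M\text{ admissible}}\ \inf_{K\text{ of the form (\ref{eq:K})}}\|K-M\|_F .
\]
If AXIL matrices obeyed a further constraint on the scale of the admissible set, $\delta_\lambda(N)$ would have order $\sqrt N$. Our main result is that, for each $\lambda\in(0,1)$ and all large $N$,
\begin{equation}\label{eq:main}
c_\lambda\,N^{1/6}(\log N)^{-2/3}\ \le\ \delta_\lambda(N)\ \le\ C_\lambda\,N^{1/6}(\log N)^{1/3}.
\end{equation}

The exponent comes from a trade-off. Up to logarithms, boosting can sacrifice $m$ directions of the residual space and use them as working memory to carry out any rotation of the remaining directions, with error $1/m$. For most rotations it can do no better. The squared Frobenius error is then about $m+N/m^2$, which is smallest at $m\approx N^{1/3}$.

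We make four contributions: (i)~a construction of stumps that approximate any admissible matrix (Proposition~\ref{prop:stumps}); (ii)~a proof that $\cO(\log N)$ control instances make ordinary greedy training follow this construction (Proposition~\ref{prop:greedy}, Theorem~\ref{thm:upper}); (iii)~a lower bound, matching up to logarithms, for ensembles of any size and depth (Theorem~\ref{thm:lower}); and (iv)~consequences for degrees of freedom and for the possible patterns of influence (Corollaries~\ref{cor:trace} and~\ref{cor:perm}).

\section{Related work}

Our question connects the study of boosting as a smoother with the study of products of projections.

\subsection{The boosting smoother}

\emph{Boosting operators} appear in \citet{by}. \citet{bh} use their trace as degrees of freedom, and \citet{hastie} points out that this ignores the cost of selecting the base learners. \citet{axil} and \citet{curth} derive the weights for tree ensembles.

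\emph{Structural results} are fewer. Besides the conservation law, \citet{axil} note that $K$ can be asymmetric and have negative entries. \citet{vu} note that it need not be positive semidefinite, and compress models through its singular vectors. \citet{kuboyama} identifies its kernel with the vectors that sum to zero on every leaf. We know of no earlier bounds on how well AXIL matrices approximate a general matrix.

\emph{Prescribed greedy paths} occur in lower bounds for matching pursuit \citep{ks}. The closest precedent for Proposition~\ref{prop:greedy} is an example of \citet{kuboyama}, in which stumps with learning rate one select $N-1$ orthogonal features in a given order. We need to prescribe polynomially many highly correlated splits, at any learning rate in $(0,1)$, using few instances.

\subsection{Products of projections}

\emph{Unrestricted projections} are well understood. \citet{kuo} prove that a complex square matrix is a product of orthogonal projections exactly when it is unitarily equivalent to the direct sum of an identity and a singular strict contraction. With arbitrary subspaces, one sacrificed direction is therefore enough for any accuracy. Trees supply only subspaces defined by equations with $0/1$ coefficients, and (\ref{eq:main}) measures the price of that restriction.

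\emph{Several of our tools are borrowed.} Rotating a vector by many nearby projections is the Zeno effect \citep{av}, which also drives the counterexamples of \citet{km}. Reaching an intersection by cyclic projections goes back to \citet{kacz}. That $0/1$ systems can encode exponentially fine coefficients is familiar from \citet{alon}. \citet{frerix} use a covering argument to show that generic orthogonal matrices need many Givens factors. Our lower bound is also a covering argument, but the number of factors is unlimited, so we bound the description length by the norm that the product loses.

\section{The Range of the AXIL Decomposition}

\subsection{Admissible matrices}

Fix $\lambda\in(0,1)$. Throughout, $N$ is sufficiently large in terms of $\lambda$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $P_V$ for the orthogonal projection onto $V$. A \emph{contraction} is a linear map of norm at most one. We often use the fact that errors at most add when factors in a product of contractions are replaced by other contractions.

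For a set $A$ of instances, $\one_A$ is its indicator, $r(A)=\sum_{i\in A}r_i$, and $Z_A$ is the space of vectors supported on $A$ with sum zero. Put $Z=\one^\perp$.

\begin{defn}
An \emph{AXIL matrix} is a matrix $K$ given by (\ref{eq:K}) for some finite sequence of partitions of $\{1,\dots,N\}$, and $R=I-K$ is its \emph{residual operator}. A matrix $M$ is \emph{admissible} if $M\one=M^\top\one=\one$ and $\|I-M\|\le1$.
\end{defn}

Each $W_t$ is an orthogonal projection fixing $\one$, so $I-\lambda W_t$ is a contraction preserving $Z$. The rightmost factor in (\ref{eq:K}) is $P_Z$. Hence every AXIL matrix is admissible.

A \emph{greedy depth-two tree} splits the root and then both children. At each node it chooses the feature split, with parts $B$ and $B'$, that most reduces the squared error of the current residual $r$. Equivalently, it maximises the \emph{score}
\begin{equation}\label{eq:score}
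r(B)^2/|B|+r(B')^2/|B'|.
\end{equation}

\subsection{Main results}

Recall that $\sigma_{m+1}(K-M)$ is the operator-norm error that remains after the best correction of rank $m$.

\begin{thm}[Realisation]\label{thm:upper}
There is a constant $C_\lambda$ with the following property. For every admissible $M$ and every integer $1\le m\le\sqrt N\log N$, there is a training set with $N$ instances and binary features on which boosting with $T\le N^{21}$ greedy depth-two trees gives
\[
\sigma_{m+1}(K-M)\le C_\lambda\frac{\log N}{m}.
\]
A suitable $m$ gives $\|K-M\|_F\le C_\lambda N^{1/6}(\log N)^{1/3}$. Every selected split is the unique best one, and the targets of all but $C_\lambda\log N$ instances may be prescribed arbitrarily.
\end{thm}

Since the best splits are unique, small changes in the targets leave the trees unchanged. In these examples $K$ is therefore also the Jacobian of the whole training procedure.

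\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $Q$ be a Haar-distributed orthogonal map of $Z$, extended by $Q\one=0$, and let $M=I-Q$. With probability at least $1-e^{-N^2/20}$, all AXIL matrices $K$ satisfy
\begin{enumerate}
\item[(a)] $\|K-M\|_F\ge c\,\lambda^{1/3}N^{1/6}(\log N)^{-2/3}$;
\item[(b)] $\sigma_{m+1}(K-M)\ge c\lambda/(m\log^2N)$ for all integers $1\le m\le c\sqrt{\lambda N}/\log N$.
\end{enumerate}
\end{thm}

The matrix $I-Q$ is admissible, so the two theorems give (\ref{eq:main}).

\section{The Construction}

We first choose stumps freely on a set $\Omega$ of $n$ instances, where $N/2\le n\le N$. Section~\ref{sec:greedy} uses the remaining instances to enforce these choices. On $Z_\Omega$, a boosting step with leaves $A$ and $\Omega\setminus A$ acts as
\[
S_A=I-\lambda u_Au_A^\top,\qquad u_A=P_{Z_\Omega}\one_A/\|P_{Z_\Omega}\one_A\|.
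\]
To make greedy training possible later, all our sets will be close to one fixed half of $\Omega$.

\begin{prop}[Prescribed stumps]\label{prop:stumps}
Fix $\kappa\in(0,1/12]$. For large $N$ and every integer $2\le b\le\sqrt N$, there are a subspace $F\subseteq Z_\Omega$ of dimension $n-\cO_\kappa(b\log N)$ and a set $H\subseteq\Omega$ with the following property. For each contraction $C$ of $F$ there are sets $A_1,\dots,A_T\subseteq\Omega$, with $T\le N^{21}$, such that
\begin{equation}\label{eq:half}
\bigl||H|-n/2\bigr|\le\kappa n,\qquad |A_t\triangle H|\le\kappa n\quad(1\le t\le T),
\end{equation}
and $\|S_{A_T}\cdots S_{A_1}-CP_F\|=\cO_\kappa(1/b)$ on $Z_\Omega$.
\end{prop}

The proof occupies the next three subsections. It treats the residual vector as the memory of a machine. Most coordinates are stored on tapes, from which they are read one at a time, mixed with $b$ buffer coordinates, and written back. Each access loses a fraction $\cO(1/N)$ of that one coordinate, and each coordinate is accessed $\cO(N/b)$ times.

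\subsection{Registers}

Let $\ell=\lceil9\log_2N\rceil$, and let $q$ be the least even integer with $q\ge2(6\ell+1)/\kappa$. Divide $\Omega$ into $q$ \emph{tapes} of $s+1$ instances each and a set of \emph{spare} instances, numbering at least $6\ell(b+1)$ and fewer than $6\ell(b+1)+q$. Then $N=\cO_\kappa(\ell s)$, and there are at most $\kappa n/2$ spare instances. Let $H$ be the union of the first $q/2$ tapes. It satisfies the first inequality in (\ref{eq:half}).

Let $w\in\R^{6\ell}$ contain each of $\pm1$ exactly $\ell$ times, and each of $\pm2^{-j}$, $1\le j\le\ell$, exactly twice. Its entries sum to zero, and $1\le\|w\|^2\le3\ell$. Every multiple of $2^{-\ell}$ in $[-\ell,\ell]$ is a subset sum of its entries.

\begin{defn}
A \emph{configuration} consists of a partition of $\Omega$ into \emph{cells} and a collection of disjoint \emph{registers}. Every spare instance is a cell, and every tape is a union of cells. A register is a list $B_1,\dots,B_{6\ell}$ of distinct cells of equal size. All registers consist of spare instances, except for at most one, called the \emph{port}.

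The \emph{space} $Y\subseteq Z_\Omega$ of the configuration consists of the vectors on $\Omega$ that sum to zero on each cell outside the registers and whose cell sums along each register are proportional to $w$.
\end{defn}

The space $Y$ is the orthogonal sum of the spaces $Z_B$ over all cells $B$ and of one line for each register. For a register with cells of size $n_0$, this line is spanned by the unit \emph{register vector}
\[
v=\frac1{\|w\|\sqrt{n_0}}\sum_jw_j\one_{B_j},
\qquad\text{and}\qquad P_Y\one_{B_j}=\frac{w_j\sqrt{n_0}}{\|w\|}\,v .
\]
Thus a union $A$ of cells of this register can achieve $P_Y\one_A=\tau v$ for any multiple $\tau$ of $h$ in $[-\eta,\eta]$, where
\begin{equation}\label{eq:dial}
h=\frac{2^{-\ell}\sqrt{n_0}}{\|w\|}\le N^{-17/2},\qquad
\eta=\ell2^\ell h\ge\sqrt{\ell n_0/3}\ge1 .
\end{equation}

A \emph{probe} is a set $A$ made of register cells and at most one further instance, such that $\|P_Y\one_A\|\ge1/2$. A subspace is \emph{available} if it is the space $Y$ of a configuration, or is $Y\cap\one_A^\perp$ for a probe $A$ of that configuration. A \emph{program} is a product of orthogonal projections onto available subspaces, and its \emph{length} is the number of factors. The transpose of a program is again a program.

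\begin{lem}[Projection by stumps]\label{lem:project}
For every available $V$ there is a product of at most $N^8$ factors $S_A$, each with $|A\triangle H|\le\kappa n$, that is within $N^{-14}$ of $P_V$ on $Z_\Omega$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:project}.
\end{proof}

It therefore suffices to find a program of length at most $N^{13}$ within $\cO_\kappa(1/b)$ of $CP_F$.

\subsection{Two primitives}

Both primitives rest on one planar calculation. For orthonormal $v,x\in Y$, put
\[
Y_\theta=Y\cap(v\cos\theta-x\sin\theta)^\perp .
\]
Take angles $0=\theta_0<\dots<\theta_J$ with increments at most $\pi/2$. Projecting onto $Y_{\theta_0},\dots,Y_{\theta_J}$ in turn fixes $Y\cap\{v,x\}^\perp$, annihilates $v$, and sends
\begin{equation}\label{eq:zeno}
x\mapsto\alpha\,(x\cos\theta_J+v\sin\theta_J),\qquad
\alpha=\prod_j\cos(\theta_j-\theta_{j-1})\ge1-\tfrac12\sum_j(\theta_j-\theta_{j-1})^2 .
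\end{equation}
Appendix~\ref{app:example} illustrates the effect with three instances.

\begin{lem}[Processing]\label{lem:process}
Let $Y$ be the space of a configuration with $d\le b+1$ registers and at least $6\ell$ spare instances outside them. Let $U$ be the span of the register vectors. If a contraction $C$ of $Y$ preserves $U$ and fixes $Y\cap U^\perp$ pointwise, then some program of length at most $N^5$ is within $N^{-3}$ of $CP_Y$.
\end{lem}
\begin{proof}
Form another register from unused spare instances. Call its vector $v$, and put $Y^+=Y\oplus\R v$. By polar decomposition, $C$ is a product of at most $2d$ maps, each of which multiplies one unit vector $x\in U$ by a number in $[0,1]\cup\{-1\}$ and fixes its orthogonal complement.

Projecting onto $Y^+_\theta$ and then onto $Y^+_0=Y$ multiplies $x$ by $\cos^2\theta$. Using $J=N^4$ equal increments from $0$ to $\pi$ in (\ref{eq:zeno}) multiplies $x$ by a number within $5/J$ of $-1$. Hence $P_Y$, followed by at most $2dJ$ projections onto hyperplanes of $Y^+$, approximates $CP_Y$ within $5d/J$. The unit normals $\nu$ of these hyperplanes lie in $U\oplus\R v$.

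Round each of the $d+1$ coordinates of $\nu$ using (\ref{eq:dial}). This gives a probe $A$ with $\|P_{Y^+}\one_A-\nu\|\le N^{-8}$. The two hyperplane projections differ in norm by the sine of the angle between their normals, which is at most $N^{-8}$. The total error is at most $7dN^{-4}\le N^{-3}$, and the length is at most $2dJ+1\le N^5$.
\end{proof}

\begin{lem}[Transfer]\label{lem:transfer}
Let $Y$ be the space of a configuration whose port has vector $v$ and cells of size $s$. Let instance $i$ lie in a cell $B$ outside the registers, with $|B|\ge2$, and let $x$ be the normalisation of $e_i-\one_B/|B|$. Then
\[
P_{Y\cap\{v,x\}^\perp}+\alpha\,vx^\top
\]
is a program of length at most $N^{10}$, for some $\alpha$ with $0\le1-\alpha=\cO_\kappa(1/N)$.
\end{lem}
\begin{proof}
We have $P_Ye_i=ax$, where $a=\sqrt{1-1/|B|}\in[1/\sqrt2,1]$. The space $Y_0$ is available, since it belongs to the same configuration with the port removed from the list of registers. Adding $i$ to suitable unions of port cells gives probes with
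\[
P_Y\one_A=ax-\tau v,\qquad \tau=\eta,\ \eta-h,\ \dots,\ 0 .
\]
Their subspaces are $Y_\theta$ with $\cot\theta=\tau/a$. The first angle is at most $1/\eta$, later increments are at most $\sqrt2h$, and the last angle is $\pi/2$. By (\ref{eq:zeno}) the product has the stated form, with
\[
1-\alpha\le\frac1{2\eta^2}+2h\le\frac3{2\ell s}+2h=\cO_\kappa(1/N).
\]
Its length is $\ell2^\ell+2\le N^{10}$.
\end{proof}

This program moves a coordinate from $x$ to the port. Its transpose moves a coordinate from the port to $x$.

\subsection{Passing over the tapes}

Label the instances of a tape $0,\dots,s$. For $1\le i<s$, let $f_i$ and $f_i'$ be the normalisations of the Helmert contrasts
\[
e_i-\frac{\one_{[i,s]}}{s-i+1}\qquad\text{and}\qquad e_i-\frac{\one_{[0,i]}}{i+1}.
\]
For $1\le i\le s$, say that the tape is \emph{cut before $i$} if its cells are $[0,i-1]$ and $[i,s]$. The space $Z_{[0,i-1]}\oplus Z_{[i,s]}$ has the orthonormal basis
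\begin{equation}\label{eq:basis}
f_1',\dots,f_{i-1}',\ f_i,\dots,f_{s-1}.
\end{equation}
Let $F$ be spanned by the $f_i$ of all tapes, and $F'$ by the $f_i'$. Then $\dim F=q(s-1)=n-\cO_\kappa(b\log N)$. Form $b$ registers from spare instances, and call the span $\cB$ of their vectors the \emph{buffer}. Each of $F$, $F\oplus\cB$ and $F'\oplus\cB$ is the space of a configuration.

\begin{lem}[One pass]\label{lem:pass}
For every subspace $U\subseteq F$ of dimension at most $b$, there is an isometry $G$ from $F\oplus\cB$ onto $F'\oplus\cB$ such that $GU\subseteq\cB$ and the following holds. When extended by zero on $(F\oplus\cB)^\perp$, $G$ is within $\cO_\kappa(1/N)$ of a program of length at most $3N^{11}$.
\end{lem}
\begin{proof}
Start with every tape cut before $1$, and visit the tapes in turn. While one tape is being visited, every other tape is cut before $1$ or before $s$, and so has a cell of size $s$. Use $6\ell$ of these cells as the port, with vector $v$. For $i=1,\dots,s-1$, perform three operations on the current tape.
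\begin{enumerate}
\item With cells $[0,i-1]$ and $[i,s]$, transfer $f_i$ to $v$.
\item With cells $[0,i-1]$, $\{i\}$ and $[i+1,s]$, apply an orthogonal map of $\R v\oplus\cB$.
\item With cells $[0,i]$ and $[i+1,s]$, transfer $v$ to $f_i'$.
\end{enumerate}
By (\ref{eq:basis}), the space in operation~2 is both the orthogonal complement of $f_i$ in the space of operation~1 and that of $f_i'$ in the space of operation~3. The operations therefore fit together. They advance the cut by one place and leave the port coordinate zero, so the port can be changed between tapes.

Define $G$ by performing all operations exactly, with transfer factors $\alpha=1$. Just before operation~2, the projection of the current image of $U$ onto $\R v\oplus\cB$ has dimension at most $b$. Choose the orthogonal map to carry this projection into $\cB$. The image of $U$ then has zero coordinate along $f_i'$, and no later operation touches that coordinate. Thus $GU\subseteq\cB$.

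Now use the actual transfers of Lemma~\ref{lem:transfer}. Each tape coordinate takes part in only one round of three operations. Its factor from operation~1 can therefore be moved to the start of the pass, and its factor from operation~3 to the end. The pass becomes $D'GD$, where $D$ and $D'$ fix $\cB$ and are diagonal in the bases $(f_i)$ and $(f_i')$, with entries $1-\cO_\kappa(1/N)$. So the transfer errors do not accumulate, and $\|D'GD-G\|=\cO_\kappa(1/N)$.

Finally, implement each of the at most $N$ orthogonal maps by Lemma~\ref{lem:process}. This adds an error of at most $N^{-2}$. The length is at most $N(2N^{10}+N^5)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stumps}]
Suppose first that $C$ preserves a subspace $U\subseteq F$ of dimension at most $b$ and fixes $F\cap U^\perp$ pointwise. Take $G$ from Lemma~\ref{lem:pass}. The contraction $C'=G(C\oplus I_{\cB})G^\top$ of $F'\oplus\cB$ preserves $\cB$ and fixes $F'$ pointwise, so Lemma~\ref{lem:process} applies to it. Since $CP_F=G^\top C'GP_F$, some program of length at most $7N^{11}$ is within $\cO_\kappa(1/N)$ of $CP_F$.

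A general $C$ is the product of an orthogonal map and a positive semidefinite contraction. Each of these splits $F$ into orthogonal invariant subspaces of dimension at most two. Group these subspaces into blocks of dimension $b-1$ or $b$, with at most one smaller block. This writes $C$ as a product of at most $6N/b$ maps of the kind just treated. The combined program has error $\cO_\kappa(1/b)$ and length at most $N^{13}$. Lemma~\ref{lem:project} replaces it by at most $N^{21}$ stumps, with a further error of at most $1/N$.
\end{proof}

\subsection{Greedy training}\label{sec:greedy}

We now add a small set $\Gamma$ of control instances. Their residuals select the root split of each tree. The second level separates them from $\Omega$, so that they do not disturb the computation there. Put
\begin{equation}\label{eq:constants}
\beta=\frac{\lambda}{2-\lambda},\qquad\mu=\frac{\beta^2}{14},\qquad\kappa=\frac{\beta}{12}.
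\end{equation}

\begin{prop}[Greedy realisation]\label{prop:greedy}
Suppose that $A_1,\dots,A_T$ and $H$ satisfy (\ref{eq:half}), and let $g$ be an integer with $\mu^{-2}\log(T+1)\le g\le n/16$. Add a set $\Gamma$ of $4g$ instances, so that $N=n+4g$. For any targets on $\Omega$, there are targets on $\Gamma$ and $T+1$ binary features such that, for each $t\le T$, the leaves of the $t$-th greedy depth-two tree are $A_t$, $\Omega\setminus A_t$ and two halves of $\Gamma$. Every selected split is the unique best one.
\end{prop}
\begin{proof}
\emph{Features.} Choose $\xi_1,\dots,\xi_{T+1}\in\{\pm1\}^g$ with $|\ip{\xi_j}{\xi_t}|\le2\mu g$ for $j\ne t$. Such vectors exist because, by Hoeffding's inequality, a random pair fails with probability at most $2e^{-2\mu^2g}\le2/(T+1)^2$. Let $\phi_t=(\one_g,\xi_t,-\one_g,-\xi_t)$ on $\Gamma$ and $\phi_t=0$ on $\Omega$, where $\one_g$ is a block of $g$ ones. Then
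\[
\gamma_{jt}:=\ip{\phi_j}{\phi_t}/(4g)\in[\tfrac12-\mu,\tfrac12+\mu]\qquad(j\ne t).
\]
Each $\phi_t$ sums to zero, as does any entrywise product of three of them. Let $\Gamma_t=\{\phi_t=1\}$. The features are $z=\one_\Gamma$ and $x_t=\one_{A_t\cup\Gamma_t}$ for $t\le T$.

\emph{Targets.} For now, let the targets on $\Omega$ be zero. Define positive numbers backwards by
\[
a_{T+1}=1,\qquad a_t=\frac{\lambda}{1-\lambda}\sum_{j>t}\gamma_{jt}a_j,
\]
and take $y=\sum_ja_j\phi_j$, which has mean zero. We show by induction that the residual before tree $t$ is $r=\sum_{j\ge t}a_j\phi_j$. If tree $t$ has leaves $A_t$, $\Omega\setminus A_t$, $\Gamma_t$ and $\Gamma\setminus\Gamma_t$, then
\[
\lambda W_tr=\lambda\Bigl(a_t+\sum_{j>t}\gamma_{jt}a_j\Bigr)\phi_t=a_t\phi_t,
\]
as required. It remains to show that this tree is selected.

\emph{Correlations.} Put $\Sigma_t=\sum_{j\ge t}a_j$ and $\nu=\lambda/(1-\lambda)$. For each $j\le T$, we have $a_j/\Sigma_j=\nu u/(1+\nu u)$ for some $u$ with $|u-\frac12|\le\mu$. This function of $u$ equals $\beta$ at $\frac12$ and has derivative between $0$ and $1/(4u)\le1$. Hence $|a_j/\Sigma_j-\beta|\le\mu$.

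Fix $t$, and rescale the $a_j$ so that $\Sigma_t=1$. This does not affect the choice of splits. Put $\pi_j=a_j$ for $j\ge t$ and $\pi_j=0$ for $j<t$. Then $\pi_t\ge\beta-\mu$, while for $j\le T$ with $j\ne t$,
\[
\pi_j\le(\beta+\mu)\Sigma_{t+1}\le(\beta+\mu)(1-\beta+\mu)\le\beta-\beta^2+2\mu .
\]
The correlation $\rho_j=\ip{\phi_j}{r}/(4g)$ is at most one and is within $\mu$ of $(1+\pi_j)/2$. Since $(\beta^2-3\mu)/2-2\mu=\beta^2/4$, we obtain
\begin{equation}\label{eq:margin}
\tfrac37\le\rho_j\le\rho_t-\beta^2/4\le(1-\beta^2/4)\rho_t\qquad(j\le T,\ j\ne t).
\end{equation}

\emph{The root.} The feature $z$ has score zero in (\ref{eq:score}). The two parts of $x_j$ have sums $\pm2g\rho_j$ and sizes $(\frac12\pm\epsilon_j)N$, where $|\epsilon_j|\le2\kappa$. Its score is
\[
\frac{16g^2}{N}\cdot\frac{\rho_j^2}{1-4\epsilon_j^2}.
\]
As $4\epsilon_j^2\le\beta^2/9$, inequality (\ref{eq:margin}) shows that $x_t$ wins strictly.

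\emph{The children.} In the node $A_t\cup\Gamma_t$, the feature $x_t$ is constant and $z$ has score $2g\rho_t^2$. Consider $x_j$ with $j\ne t$. Expanding $(1+\phi_t)(1\pm\phi_j)/4$ on $\Gamma$ shows that the parts $\{x_j=1\}$ and $\{x_j=0\}$ of this node have sums $g(\rho_t+\rho_j)$ and $g(\rho_t-\rho_j)$.

The first part contains $A_t\cap A_j$, which has at least $n/2-3\kappa n\ge n/4$ instances. The second contains $\Gamma_t\setminus\Gamma_j$, which has $g(1-\gamma_{jt})\ge3g/7$ instances. By (\ref{eq:margin}), $0<\rho_t-\rho_j\le4\rho_t/7$. So the score of $x_j$ is at most
\[
\frac{16g^2\rho_t^2}{n}+\frac{16}{21}g\rho_t^2<2g\rho_t^2 .
\]
Thus $z$ wins strictly. The same argument applies to the other child, after complementing the sets $A_j$ and $H$ in $\Omega$ and the sets $\Gamma_j$ in $\Gamma$, which reverses the signs of the sums.

\emph{Arbitrary targets.} There are finitely many comparisons, all strict, so they survive a sufficiently small perturbation of $y$. Add a small positive multiple of the prescribed targets on $\Omega$, and then rescale the whole target vector.
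\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the constants (\ref{eq:constants}), with $g=\lceil22\mu^{-2}\log N\rceil$ and $n=N-4g$. Apply Proposition~\ref{prop:stumps} to $C=P_F(I-M)P_F$, and then apply Proposition~\ref{prop:greedy}. Tree $t$ acts on $Z_\Omega$ as $S_{A_t}$. Therefore
\[
\|P_F(K-M)P_F\|=\|P_FRP_F-C\|=\cO_\lambda(1/b).
\]
The difference between $K-M$ and $P_F(K-M)P_F$ has rank at most $2(N-\dim F)\le C'b\log N$, where $C'\ge1$ depends only on $\lambda$. Take $b=\lfloor m/(C'\log N)\rfloor$ if this is at least two. Otherwise take $b=2$ and use $\|K-M\|\le2$. In both cases the bound on $\sigma_{m+1}$ follows. Finally,
\[
\|K-M\|_F^2\le4m+N\sigma_{m+1}(K-M)^2,
\]
and $m=\lceil N^{1/3}\log^{2/3}N\rceil$ gives the Frobenius bound.
\end{proof}

\section{The Lower Bound}

A residual operator close to a rotation has lost little of its norm. We show that such an operator has a short approximate description, however many trees produced it. Let $\mathcal X(m,\Delta)$ be the set of residual operators $R$ that have at most $m$ singular values below $1/2$ and satisfy $\|R\|_F^2\ge N-\Delta$.

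\begin{prop}[Compression]\label{prop:cover}
There is an absolute constant $c_0>0$ such that, if $m\ge1$ is an integer, $\Delta\ge1$ and
\begin{equation}\label{eq:budget}
m\Delta\le c_0\lambda N/\log^2N,
\end{equation}
then $\mathcal X(m,\Delta)$ is covered by at most $e^{N^2/40}$ Frobenius balls of radius $1/4$.
\end{prop}

For the proof, put $p=m\lceil\log_2(16N)\rceil$ and $\cE=N\Delta/\lambda$. By (\ref{eq:budget}), $p\le N\le\cE\le N^2$.

\subsection{The cost of a new leaf}

Fix $R\in\mathcal X(m,\Delta)$. The leaves of a tree are disjoint, so $I-\lambda W_t$ is a product of one factor per leaf. The initial centring has the same form, with rate one. Hence $R$ is the last term of a sequence
\begin{equation}\label{eq:rankone}
X_0=I,\qquad X_j=\Bigl(I-\lambda_j\frac{a_ja_j^\top}{\|a_j\|^2}\Bigr)X_{j-1},
\qquad a_j\in\{0,1\}^N\setminus\{0\},\quad\lambda\le\lambda_j\le1 .
\end{equation}
Multiplying by a contraction cannot increase a singular value. So every $X_j$ has at most $m$ singular values below $1/2$. Define the \emph{cost} of step $j$ to be $\|X_{j-1}^\top a_j\|^2$. Since
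\[
\|X_{j-1}\|_F^2-\|X_j\|_F^2=\lambda_j(2-\lambda_j)\frac{\|X_{j-1}^\top a_j\|^2}{\|a_j\|^2}\ge\frac\lambda N\|X_{j-1}^\top a_j\|^2,
\]
the total cost is at most $\cE$.

Divide the steps into consecutive \emph{epochs}, starting a new epoch whenever the vectors $a_j$ of the current one would otherwise span more than $p$ dimensions. A \emph{pivot} is a step whose vector lies outside the span of the earlier vectors in its epoch. Every epoch except possibly the last has exactly $p$ pivots.

Consider an epoch that starts from the matrix $X$. Let $b_1,b_2,\dots$ be its pivot vectors and $\omega_1,\omega_2,\dots$ their costs. Let $\Pi_i$ be the product of the factors of this epoch that precede pivot $i$, and put $b_i'=\Pi_i^\top b_i$. Each of these factors is a contraction that changes a vector only within $\spn(b_1,\dots,b_{i-1})$. Therefore
\begin{equation}\label{eq:pivot}
b_i'-b_i\in\spn(b_1,\dots,b_{i-1}),\qquad\|b_i'\|^2\le N,\qquad\omega_i=\|X^\top b_i'\|^2 .
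\end{equation}

Individual steps can be extremely cheap, as in Lemma~\ref{lem:process}. Integrality nevertheless forces the pivots to have constant cost on average.

\begin{lem}[Cost of an epoch]\label{lem:epoch}
An epoch with $p$ pivots has $\omega_1+\dots+\omega_p\ge p/16$.
\end{lem}
\begin{proof}
Let $B$ and $B'$ have columns $b_i$ and $b_i'$, and put $S=XX^\top+I/(16N)$. By (\ref{eq:pivot}), $B'$ is $B$ times a triangular matrix with unit diagonal. All eigenvalues of $S$ are at least $1/(16N)$, and all but $m$ are at least $1/4$. Thus
\begin{align*}
\prod_{i=1}^p\bigl(\omega_i+\tfrac1{16}\bigr)
&\ge\det(B'^\top SB')=\det(B^\top SB)&&\text{[Hadamard's inequality]}\\
&\ge\det(B^\top B)\,(16N)^{-m}\,4^{-(p-m)}&&\text{[Cauchy interlacing]}\\
&\ge8^{-p}.&&\text{[$\det(B^\top B)$ is a positive integer]}
\end{align*}
The inequality of arithmetic and geometric means gives $p^{-1}\sum_i\omega_i+1/16\ge1/8$.
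\end{proof}

Consequently the number $J$ of epochs satisfies
\begin{equation}\label{eq:epochs}
J\le16\cE/p+1\le17\cE/p\le17N^2 .
\end{equation}

\subsection{Encoding the ensemble}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
We describe the epochs by a word over the alphabet $\{0,\dots,N\}$. A decoder reads the word and maintains an approximation $\widetilde X$ to the matrix $X$ at the start of the current epoch. It begins with $\widetilde X=I$, and we ensure that
\begin{equation}\label{eq:invariant}
\|\widetilde X-X\|\le1/(4\sqrt N).
\end{equation}
All choices of singular vectors, enumerations and nets below are made by rules fixed in advance. The description of an epoch begins with one symbol giving its number of pivots.

\emph{The pivots.} Let $D$ be spanned by the left singular vectors of $\widetilde X$ for its $m$ smallest singular values. By (\ref{eq:invariant}), the other singular values are at least $1/4$. Having decoded $b_1,\dots,b_{i-1}$, the decoder knows the subspace
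\[
V_i=D+\spn(b_1,\dots,b_{i-1}),\qquad\dim V_i\le2p.
\]
By (\ref{eq:pivot}) and (\ref{eq:invariant}),
\[
\dist(b_i,V_i)\le\dist(b_i',D)\le4\|\widetilde X^\top b_i'\|\le4\sqrt{\omega_i}+1 .
\]
Round the point of $V_i$ nearest to $b_i$ to a $0/1$ vector, by testing whether each coordinate exceeds $1/2$. The result differs from $b_i$ in at most $4(4\sqrt{\omega_i}+1)^2\le128\omega_i+8$ positions.

The sets $\{j:v_j>1/2\}$, for $v\in V_i$, form a class of VC dimension at most $\dim V_i$ \citep{wd}. A class of subsets of $N$ points with VC dimension at most $2p$ has at most $(N+1)^{2p}$ members \citep{sauer}. We name the rounded vector with $2p$ symbols, list the positions to be corrected, and end the list with $0$. This specifies $b_i$ exactly, using at most $2p+128\omega_i+9$ symbols.

\emph{The remaining steps.} The product $\Pi$ of all factors in the epoch is a contraction on the span of the pivots and the identity on its orthogonal complement. The decoder now knows this span. Contractions of it form the unit ball of a normed space of dimension at most $p^2$. By the volume bound, this ball contains a net of radius $1/(68N^{5/2})$ with at most
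\[
(1+136N^{5/2})^{p^2}\le(N+1)^{10p^2}
\]
elements. We use $10p^2$ symbols to name a net point $\widetilde\Pi$ within that radius of $\Pi$, and the decoder replaces $\widetilde X$ by $\widetilde\Pi\widetilde X$. Each epoch adds at most $1/(68N^{5/2})$ to the error. By (\ref{eq:epochs}), inequality (\ref{eq:invariant}) therefore holds throughout, including after the last epoch. The final approximation is within $1/4$ of $R$ in Frobenius norm.

\emph{Counting.} The word has length at most
\[
J\bigl(1+p(2p+9)+10p^2\bigr)+128\cE\le22p^2J+128\cE\le502\,p\cE .
\]
There are thus at most $(N+1)^{503p\cE}$ possible outputs. By (\ref{eq:budget}), $p\cE\log(N+1)$ is at most an absolute constant times $c_0N^2$. A small enough $c_0$ completes the proof.
\end{proof}

\subsection{Random rotations}

\begin{lem}[Small balls]\label{lem:haar}
If $Q$ is a Haar-distributed orthogonal $d\times d$ matrix and $X$ is fixed, then $\Pr(\|Q-X\|_F^2\le d/2)\le e^{-d^2/12}$.
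\end{lem}
\begin{proof}
This is a standard kind of estimate, and Appendix~\ref{app:haar} gives a short proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a pair $(m,\Delta)$ satisfying (\ref{eq:budget}). If $Q$ is within Frobenius distance $\sqrt N/2$ of a member of $\mathcal X(m,\Delta)$, then it is within $\sqrt{(N-1)/2}$ of a centre from Proposition~\ref{prop:cover}. Compressing that centre to $Z$ cannot increase the distance. By Lemma~\ref{lem:haar}, this event has probability at most $\exp(N^2/40-(N-1)^2/12)$. We use at most $N$ deterministic pairs below, so with probability at least $1-e^{-N^2/20}$ none of these events occurs. Assume this, and note that $K-M=Q-R$.

\emph{Part (a).} Put $E=c^2\lambda^{2/3}N^{1/3}(\log N)^{-4/3}$, so that $1\le E\le N/4$. Suppose that $\|Q-R\|_F^2\le E$. All but one singular value of $Q$ equal one, and $\sum_i(\sigma_i(Q)-\sigma_i(R))^2\le E$ by Mirsky's inequality. Hence $R$ has at most $m=\lfloor4E\rfloor+1$ singular values below $1/2$. Also
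\[
N-\|R\|_F^2\le1+2\|Q\|_F\|Q-R\|_F\le3\sqrt{NE}=:\Delta .
\]
We have $m\Delta\le15\sqrt NE^{3/2}=15c^3\lambda N/\log^2N$. For small $c$ this pair satisfies (\ref{eq:budget}), a contradiction.

\emph{Part (b).} Suppose that $\sigma_{m+1}(Q-R)\le\epsilon:=c\lambda/(m\log^2N)$. By Weyl's inequality, $\sigma_i(R)\ge1-\epsilon\ge1/2$ for $i\le N-1-m$. Thus $R\in\mathcal X(m+1,\,m+1+2\epsilon N)$, and
\[
(m+1)(m+1+2\epsilon N)\le4m^2+4m\epsilon N\le(4c^2+4c)\lambda N/\log^2N .
\]
Moreover, $\|Q-R\|_F^2\le4m+N\epsilon^2\le N/4$. For small $c$ this is again a contradiction.
\end{proof}

\section{Boundary Results}

We now apply the construction to two natural questions about AXIL weights, and then state the limits of our results.

\subsection{Degrees of freedom}

A single tree or a Random Forest has non-negative weights with unit row sums, so its weight matrix has trace at most $N$. For boosting, the sharp bound is twice as large.

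\begin{cor}[Largest trace]\label{cor:trace}
Every AXIL matrix has $\tr K\le2N-1$. Some greedily trained depth-two GBM has $\tr K\ge2N-\cO_\lambda(\sqrt{N\log N})$.
\end{cor}
\begin{proof}
The residual operator is a contraction of rank at most $N-1$, which gives the first claim. For the second, apply Theorem~\ref{thm:upper} to $M=2I-\one\one^\top/N$ with $m=\lceil\sqrt{N\log N}\,\rceil$, and use $|\tr(K-M)|\le2m+N\sigma_{m+1}(K-M)$.
\end{proof}

No self-weight exceeds two. In this model, therefore, all but $o(N)$ fitted values respond to their own target with slope $2-o(1)$.

\subsection{Patterns of influence}

\begin{cor}[Arbitrary partners]\label{cor:perm}
For every permutation $\pi$ and each sign $\varsigma\in\{\pm1\}$, there is a greedily trained depth-two GBM with
\[
\frac1N\sum_{i=1}^N\|k_i-e_i-\varsigma e_{\pi(i)}\|^2=\cO_\lambda\bigl((\log N/N)^{2/3}\bigr).
\]
\end{cor}
\begin{proof}
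Let $P$ have rows $e_{\pi(i)}$. The matrix $I+\varsigma(P-\one\one^\top/N)$ is admissible and has Frobenius distance one from $I+\varsigma P$. Apply Theorem~\ref{thm:upper}.
\end{proof}

The same reasoning applies to every symmetric smoother that preserves constants and has spectrum in $[0,2]$. This includes the hat matrix of any linear regression with an intercept. More generally, take any function of a matrix that is $1$-Lipschitz in the normalised norm $\|\cdot\|_F/\sqrt N$. Its supremum over the AXIL matrices of greedy GBMs differs from its maximum over admissible matrices by $\cO_\lambda((\log N/N)^{1/3})$.

\subsection{Summary and scope}

Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case behaviour at a fixed learning rate. The first two rows concern the best approximation to the hardest admissible $M$. The second holds for $m\le c\sqrt{\lambda N}/\log N$.\label{tab:summary}}
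\smallskip
\begin{tabular}{lll}
\toprule
Quantity&Attained by greedy depth-two trees&Limit for all ensembles\\
\midrule
$\|K-M\|_F$&$\cO(N^{1/6}\log^{1/3}N)$&$\Omega(N^{1/6}\log^{-2/3}N)$\\
$\sigma_{m+1}(K-M)$&$\cO(m^{-1}\log N)$&$\Omega(m^{-1}\log^{-2}N)$\\
Largest $\tr K$&$2N-\cO(\sqrt{N\log N})$&$2N-1$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound uses only the representation (\ref{eq:rankone}). It therefore also covers learning rates that vary within $[\lambda,1]$. It covers an $L2$ leaf penalty $\lambda_{\rm reg}$ after replacing $\lambda$ by $\lambda/(1+\lambda_{\rm reg})$. Neither theorem addresses row subsampling or out-of-sample weights.

The construction is a worst-case one. It uses specially designed features, assumes exact arithmetic, and may need control targets of very large magnitude. We have not optimised the bound $N^{21}$ on the number of trees. Some polynomial growth is necessary, since $T$ depth-two trees give $\operatorname{rank}K\le3T+1$.

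\section{Conclusion}

Unit row sums, unit column sums and the inequality $\|I-K\|\le1$ describe the weight matrices of gradient boosting up to a Frobenius error of $N^{1/6+o(1)}$, and this exponent is exact. Greedy training with depth-two trees already attains it, and neither deeper trees nor longer training improves it. Any stronger guarantee on the scale of a typical attribution vector must therefore use assumptions about the data or the size of the ensemble. It remains open to close the factor $\log N$ in (\ref{eq:main}), and to find how many trees are needed to reach the optimal exponent.

\begin{thebibliography}{99}

\bibitem[Aharonov and Vardi(1980)]{av}
Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Physical Review D}, 21:2235--2240, 1980.

\bibitem[Alon and V\~u(1997)]{alon}
N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory A}, 79:133--160, 1997.

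\bibitem[B\"uhlmann and Hothorn(2007)]{bh}
P.~B\"uhlmann and T.~Hothorn. Boosting algorithms: Regularization, prediction and model fitting. \emph{Statistical Science}, 22:477--505, 2007.

\bibitem[B\"uhlmann and Yu(2003)]{by}
P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: Regression and classification. \emph{Journal of the American Statistical Association}, 98:324--339, 2003.

\bibitem[Curth et~al.(2023)]{curth}
A.~Curth, A.~Jeffares, and M.~van der Schaar. A U-turn on double descent: Rethinking parameter counting in statistical learning. arXiv:2310.18988, 2023.

\bibitem[Frerix and Bruna(2019)]{frerix}
T.~Frerix and J.~Bruna. Approximating orthogonal matrices with effective Givens factorization. arXiv:1905.05796, 2019.

\bibitem[Geertsema and Lu(2023)]{axil}
P.~Geertsema and H.~Lu. AXIL: Exact instance attribution for gradient boosting. arXiv:2301.01864, 2023. Revised 2026.

\bibitem[Hastie(2007)]{hastie}
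T.~Hastie. Comment: Boosting algorithms: Regularization, prediction and model fitting. \emph{Statistical Science}, 22, 2007. arXiv:0804.2770.

\bibitem[Kaczmarz(1937)]{kacz}
S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres A}, 35:355--357, 1937.

\bibitem[Klusowski and Siegel(2023)]{ks}
J.~M. Klusowski and J.~W. Siegel. Sharp convergence rates for matching pursuit. arXiv preprint, 2023.

\bibitem[Kopeck\'a and M\"uller(2014)]{km}
E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Mathematica}, 223:175--186, 2014.

\bibitem[Kuboyama(2026)]{kuboyama}
T.~Kuboyama. Share the model, share the labels: Gradient-boosted trees can reveal their training targets. arXiv:2612.50309, 2026.

\bibitem[Kuo and Wu(1989)]{kuo}
K.~H. Kuo and P.~Y. Wu. Factorization of matrices into partial isometries. \emph{Proceedings of the American Mathematical Society}, 105:263--272, 1989.

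\bibitem[Marcus and Pisier(1981)]{mp}
M.~B. Marcus and G.~Pisier. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory A}, 13:145--147, 1972.

\bibitem[Vu and Watson(2026)]{vu}
B.~D. Vu and D.~S. Watson. Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841, 2026.

\bibitem[Wenocur and Dudley(1981)]{wd}
R.~S. Wenocur and R.~M. Dudley. Some special Vapnik--Chervonenkis classes. \emph{Discrete Mathematics}, 33:313--318, 1981.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:project}}\label{app:project}

Let $V$ come from a configuration with space $Y$. We describe $V$ by a well-conditioned system of equations $r(A)=0$, pad the sets $A$, and cycle through them.

\emph{Equations.} Let $\mathcal F$ contain the cells outside the registers, the probe if there is one, and the following unions of distinct cells in each register:
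\[
B_i\cup B_j\quad\text{when }w_i=-w_j,\qquad\qquad
B_i\cup B_j\cup B_k\quad\text{when }w_i=w_j=-w_k/2 .
\]
Every vector of $V$ sums to zero on each of these sets, and $|\mathcal F|\le N^2/2$ for large $N$.

\emph{Conditioning.} Let $r\in Z_\Omega$ and $\tau=\max_{A\in\mathcal F}|r(A)|$. In a given register, choose $i_0$ with $w_{i_0}=1$, and put $\delta_i=r(B_i)-w_ir(B_{i_0})$. The sum of the $\delta_i$ over each listed pair or triple is at most $\tau$ in absolute value. The pairs give $|\delta_i|\le2\tau$ when $|w_i|=1$, and $|\delta_i-\delta_j|\le2\tau$ when $w_i=w_j$. A triple then gives $2|\delta_i|\le|\delta_k|+3\tau$ when $w_k=-2w_i$. Induction on decreasing $|w_i|$ shows that $|\delta_i|\le3\tau$ for all $i$.

Subtract $\delta_i/|B_i|$ from $r$ on each register cell, and subtract the cell mean on every other cell. The result lies in $Y$, so $\dist(r,Y)\le3\tau\sqrt N$. If there is a probe $A$, then $|(P_Yr)(A)|\le\tau+3N\tau\le4N\tau$. Since $\|P_Y\one_A\|\ge1/2$, this gives $\dist(P_Yr,V)\le8N\tau$. In either case,
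\[
\dist(r,V)\le11N\tau .
\]

\emph{Padding.} For $A\in\mathcal F$, let $H_A$ be the union of those tapes in $H$ that meet neither $A$ nor the port. Replace $A$ by the two sets $H_A$ and $H_A\cup A$. Vectors of $V$ sum to zero on both, and $r(A)=r(H_A\cup A)-r(H_A)$. The set $A$ and the port together meet at most $6\ell+1$ tapes. Each new set therefore differs from $H$ in at most $(6\ell+1)n/q+\kappa n/2\le\kappa n$ instances.

Let $u_1,\dots,u_L$, with $L\le N^2$, be the vectors $u_A$ of the new sets. They are orthogonal to $V$. Since $|r(A)|\le\sqrt N|\ip{u_A}{r}|$ on $Z_\Omega$, we obtain
\begin{equation}\label{eq:condition}
\|r\|\le22N^{3/2}\max_j|\ip{u_j}{r}|\qquad(r\in Z_\Omega\cap V^\perp).
\end{equation}

\emph{Convergence.} A sweep through these stumps fixes $V$ pointwise and preserves $Z_\Omega\cap V^\perp$. For $r_0$ in the latter space, write $r_j=r_{j-1}-\lambda c_ju_j$, where $c_j=\ip{u_j}{r_{j-1}}$. Then
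\[
\|r_0\|^2-\|r_L\|^2\ge\lambda\sum_ic_i^2,\qquad
|\ip{u_j}{r_0}|\le\sum_{i\le j}|c_i|\le N\Bigl(\sum_ic_i^2\Bigr)^{1/2}.
\]
With (\ref{eq:condition}), this gives $\|r_L\|^2\le\bigl(1-\lambda/(484N^5)\bigr)\|r_0\|^2$. After $N^6$ sweeps the operator error is at most $e^{-\lambda N/968}\le N^{-14}$. \qed

\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

We compare with a Gaussian matrix, in the manner of \citet{mp}. Let $G$ be a $d\times d$ matrix of independent standard normal variables, with polar decomposition $G=QS$. By rotational invariance, $Q$ is Haar-distributed and independent of $S$, and $\mathbb ES=aI$ for some $a>0$. We have $\mathbb E\tr S^2=d^2$ and $\mathbb E\tr S^4=d^2(2d+1)\le3d^3$. H\"older's inequality,
\[
\mathbb E\tr S^2\le(\mathbb E\tr S)^{2/3}(\mathbb E\tr S^4)^{1/3},
\]
therefore gives $a^2\ge d/3$.

Let $\|U\|_F=1$, and use the Frobenius inner product. Since $\mathbb E[G\mid Q]=aQ$, Jensen's inequality gives $\mathbb Ee^{\theta a\ip QU}\le\mathbb Ee^{\theta\ip GU}=e^{\theta^2/2}$. Hence $\Pr(\ip QU\ge t)\le e^{-dt^2/6}$ for $t\ge0$. If $\|Q-X\|_F^2\le d/2$, then $X\ne0$ and
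\[
2\ip QX\ge d/2+\|X\|_F^2\ge2\sqrt{d/2}\,\|X\|_F .
\]
Take $U=X/\|X\|_F$ and $t=\sqrt{d/2}$. \qed

\section{Worked example ($N=3$)}\label{app:example}

Repeating the stump that isolates instance $i$ converges on $Z$ to the projection onto the line $\{r\in Z:r_i=0\}$. Apply these projections for $i=1,2,3,1$. The first retains only the direction $x=(0,1,-1)^\top$, and the other three send
\[
(0,1,-1)\ \mapsto\ \tfrac12(1,0,-1)\ \mapsto\ \tfrac14(1,-1,0)\ \mapsto\ -\tfrac18(0,1,-1).
\]
This is (\ref{eq:zeno}) with three increments of $\pi/3$. In the limit,
\[
K=I+\tfrac1{16}xx^\top=\frac1{16}\begin{pmatrix}16&0&0\\0&17&-1\\0&-1&17\end{pmatrix},\qquad\tr K=3+\tfrac18 .
\]
One direction of $Z$ has been sacrificed in order to reverse the other, and the trace already exceeds $N$. The registers of the general construction make the increments small enough for the factor $1/8$ to be replaced by one close to $1$.

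\end{document}
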